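\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\h}{\mathscr H}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\G}{\mathcal G}
\newcommand{\Nn}{\mathcal N}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

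\title{The Order of Optimal Kernel Two-Sample $U$-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MMD (maximum mean discrepancy) statistic is a $U$-statistic of order two, and it is not minimax optimal against alternatives separated in Hellinger distance. The spectral regularized statistic of Hagrass, Sriperumbudur and Li is optimal, but it inverts an empirical covariance operator and thereby couples a large part of the sample. We ask how many observations an optimal statistic has to look at jointly. First, we show that no $U$-statistic of bounded order improves on the rate of the plain MMD test, however it is designed and calibrated. Under polynomial eigenvalue decay, aggregating $n^{o(1)}$ statistics of order $n^{o(1)}$ does not improve the exponent either. These bounds are on the power itself, and they hold for the Gaussian, Laplace and Mat\'ern kernels. Second, for MMD tests whose kernel is a $U$-statistic of order $D$ in a sufficiently large unlabeled sample, we find the optimal separation boundary up to constants. If the eigenvalues decay as $l^{-\beta}$ and the smoothness is $\theta\ge\frac12$, the minimax rate is reached exactly when $D\gtrsim n^{\min(\beta,2)/(4\theta\beta+1)}$. A Fej\'er polynomial is optimal for $\beta\le2$, and a truncated Fredholm series for $\beta\ge2$. Third, under exponential decay and $\theta>\frac12$, we show that order $\log n$ is necessary and sufficient among all $U$-statistics. The lower bounds rest on an inequality for the zeros of a polynomial in independent Cauchy variables.
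\end{abstract}

\section{Introduction}
Let $(X_i)_{i=1}^n\stackrel{i.i.d.}{\sim}P$ and $(Y_i)_{i=1}^n\stackrel{i.i.d.}{\sim}Q$ be independent samples on a space $\X$, from which we wish to decide whether $P=Q$. Given a positive definite kernel $K$, the MMD test \citep{gretton} rejects for large values of
\begin{equation}\label{eq:mmd}
\widehat{\mathrm{MMD}}^2(K)=\frac1{n(n-1)}\sum_{i\ne j}\big(K(X_i,X_j)+K(Y_i,Y_j)\big)-\frac2{n^2}\sum_{i,j}K(X_i,Y_j).
\end{equation}
This is a $U$-statistic of order two: each summand involves two observations.

\citet{HSL} studied the optimality of this test on general domains. Put $R=\frac{P+Q}2$ and $u=\frac{dP}{dR}-1$, so that $\norm u_{L^2(R)}$ is equivalent to the Hellinger distance. Let $\T$ be the centered integral operator of $K$ on $L^2(R)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. With the smoothness radius and the eigenvalue bound $L$ made explicit, their class of alternatives is
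\begin{equation}\label{eq:class}
\PP_\Delta=\Big\{(P,Q):\ \|\T^{-\theta}u\|_{L^2(R)}\le1,\quad \lambda_l\le L(l)\ \text{for all }l,\quad \norm u^2_{L^2(R)}\ge\Delta\Big\}.
\end{equation}
They showed that the MMD test needs $\Delta\gtrsim n^{-\frac{2\theta}{2\theta+1}}$. For $\theta>\frac12$, they found the minimax rate to be $n^{-\frac{4\theta\beta}{4\theta\beta+1}}$ under the decay $l^{-\beta}$, and $\sqrt{\log n}/n$ under exponential decay. Their optimal test holds out part of the data to form an unlabeled sample $(Z_i)_{i=1}^s\stackrel{i.i.d.}{\sim}R$, estimates the covariance operator by $\hat\Sigma$, and uses \eqref{eq:mmd} with a kernel such as $\langle K(\cdot,x),(\hat\Sigma+\lambda I)^{-1}K(\cdot,x')\rangle$. Each summand now depends on all the $Z_i$ at once. Later variants also invert an estimated covariance \citep{MS,Lacroix}.

This raises the question that we study: \emph{how many observations does an optimal statistic have to look at jointly?} One might expect two to be enough. On Sobolev balls in $\R^d$, the MMD test becomes optimal once its bandwidth shrinks with $n$ \citep{LY,Schrab}, and \citet{HS} showed that shrinking the bandwidth and regularizing are two routes to the same rate there. The known negative results over classes like \eqref{eq:class} \citep{BLY,HSL} concern only the MMD built from $K$ itself. They leave open that another kernel, an aggregate of kernels, or a correction of order three or four could be optimal.

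\subsection*{Contributions}
We assume $\theta\ge\frac12$ throughout and prove the following.\vspace{1.5mm}\\
\emph{(i)} In Theorem~\ref{thm:general}, we bound the power of every test based on $U$-statistics of a given order. The statistics may be arbitrary, and the thresholds may be fixed, computed by permutation, or supplied by an oracle that knows $R$. For every bounded kernel of infinite rank, the rate $n^{-\frac{2\theta}{2\theta+1}}$ of the plain MMD test turns out to be the best possible at bounded order (Corollary~\ref{cor:bounded}). For the usual kernels on $\R^d$, a better exponent requires a polynomially growing order under polynomial decay, and a logarithmically growing one under exponential decay (Corollaries~\ref{cor:poly-lower} and \ref{cor:exp-lower}).\vspace{1.5mm}\\
\emph{(ii)} In Section~\ref{sec:learned}, we keep the form \eqref{eq:mmd} and allow any kernel that is a $U$-statistic of order $D$ in $(Z_i)_i$. For $L(l)=l^{-\beta}$, $D\ge1$ and $s$ at least a fixed power of $D$, we show that the optimal separation boundary is of order
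\[
\max\Big\{(nD^\gamma)^{-\frac{2\theta}{2\theta+1}},\ n^{-\frac{4\theta\beta}{4\theta\beta+1}}\Big\},\qquad \gamma=\max\Big\{2-\frac1\beta,\ \beta-\frac12\Big\}
\]
(Corollary~\ref{cor:poly}). The two rates of \citet{HSL} are the two ends of this curve. The optimal construction changes at $\beta=2$, from a polynomial in the covariance operator to a sum of Gram determinants.\vspace{1.5mm}\\
\emph{(iii)} Under exponential decay and $\theta>\frac12$, the least order of a $U$-statistic that attains the rate $\sqrt{\log n}/n$ is $\log n$, up to constants (Corollary~\ref{cor:exp}).\vspace{1.5mm}

The lower bounds hinge on Lemma~\ref{lem:cauchy}: at a point with independent Cauchy coordinates, a polynomial of degree $d$ has a nearby zero along only $O(d)$ coordinate lines on average, however many variables it has. Counting zeros along curves was used by \citet{Kane} to bound the Gaussian noise sensitivity of polynomial threshold functions. Our alternatives hide a light atom among heavy ones, an idea from discrete closeness testing \citep{Batu,CDVV}. Statistics of bounded order are also studied in the low-degree method \citep{Kunisky}, where one bounds the ratio of a mean to a standard deviation. \citet{DKLP} proved bounds on the actual power of polynomial tests for a different problem, non-Gaussian component analysis. On the constructive side, replacing an inverse covariance by higher-order $U$-statistics appears in \citet{Robins} and \citet{KV}, and polynomial regularizers are classical \citep[Chapter 6]{Engl}. The determinantal series is that of \citet{Fredholm}; see \citet{DM} for the related connection between determinants and ridge regularization.

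\section{Definitions \& Notation}
Let $\h$ be the reproducing kernel Hilbert space of $K$. The operator $\T$ vanishes on constants and satisfies $\inner f{\T f}_{L^2(R)}=\iint K(x,x')f(x)f(x')\,dR(x)\,dR(x')$ when $\int f\,dR=0$. The first condition in \eqref{eq:class} means that $u=\T^\theta f$ for some $f$ with $\norm f_{L^2(R)}\le1$. The samples $(X_i)_{i=1}^n$, $(Y_i)_{i=1}^n$ and $(Z_i)_{i=1}^s$ are independent. Two samples of size $2n$ provide this setting with $s=n$, by taking each $Z_i$ from one of the two held-out halves at random.

A \emph{$U$-statistic of order $D$} is a finite sum of terms
\[
\sum h(X_{i_1},\dots,X_{i_p},Y_{j_1},\dots,Y_{j_q},Z_{l_1},\dots,Z_{l_r}),\qquad p+q+r\le D,
\]
where the sum runs over all tuples of indices that are distinct within each sample. The measurable functions $h$ may depend on everything except $(P,Q)$. $V$-statistics are included, as one sees by grouping tuples according to their coincidences. On a finite subset of $\X$, a $U$-statistic of order $D$ is a polynomial of degree at most $D$ in the counts of the three samples.

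Let $\G$ denote the information consisting of $R$, the sample $(Z_i)_i$, the pooled sample of the $X_i$ and $Y_i$ without order or labels, and an independent source of randomness. A test is \emph{based on} $T_1,\dots,T_J$ if it is a measurable function of $\G$ and of the indicators of $\{T_j\in H_j\}$, where each $H_j$ is a half-line $(q_j,\infty)$ or $[q_j,\infty)$ determined by $\G$. This covers fixed, oracle and permutation thresholds, two-sided tests, and unions of tests. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. We fix $\alpha,\delta>0$ with $\alpha+2\delta<1$. The \emph{separation boundary} $\Delta(\phi)$ of a test $\phi$ is the infimum of the $\Delta\ge1/n$ for which its power is at least $1-\delta$ on all of $\PP_\Delta$.

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants that depend only on $\alpha,\delta,\theta,L$ and the constant $\kappa_0$ below. We write $\preceq$ for the order of self-adjoint operators and $\norm\cdot_{\mathrm{HS}}$ for the Hilbert--Schmidt norm.

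\section{Non-optimality of low-order $U$-statistics}\label{sec:general}
In this section, we take $s=n$; a statistic is free to ignore $(Z_i)_i$. We use two assumptions.\vspace{1.5mm}\\
$(A_0)$ $K$ is measurable, $\h$ is separable, $\sup_xK(x,x)\le1$ and $\theta\ge\frac12$. Either $L(l)=l^{-\beta}$ with $\beta>1$, or $L(l)=e^{-\tau l}$ with $\tau>0$.\vspace{1.5mm}\\
$(A_1)$ There is $\kappa_0\in(0,1]$ such that for every $m$ there are $x_0,\dots,x_m\in\X$ with
\[
\kappa_0\sum_jw_j^2\le\sum_{j,l}w_jw_lK(x_j,x_l)\le\kappa_0^{-1}\sum_jw_j^2\qquad\text{whenever }\sum_jw_j=0.
\]
Assumption $(A_1)$ is needed only for lower bounds. Taking points far apart shows that it holds for every nonzero translation-invariant kernel on $\R^d$ that vanishes at infinity. It also holds for the discrete kernel on an infinite set. Define
\[
L_m:=\min_{1\le l\le m}L(l)\,\frac{l^2}{m^2}.
\]

\begin{theorem}[Separation boundary of $U$-statistic tests]\label{thm:general}
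Suppose $(A_0)$ and $(A_1)$ hold. Let $D,J\ge1$ and $m=\lceil C_0J^2D\rceil$, where $C_0$ is a constant depending only on $\delta$. If
\[
nL_m\ge Cm^5\qquad\text{and}\qquad\frac1n\le\Delta\le c\left(\frac{L_m}{nJ^{10}m^2}\right)^{\frac{2\theta}{2\theta+1}},
\]
then every level-$\alpha$ test based on $J$ $U$-statistics of order $D$ has power at most $\alpha+\delta$ at some $(P,Q)\in\PP_\Delta$ supported on $x_0,\dots,x_m$.
\end{theorem}

In the following corollaries, $\phi$ is any such test and $n$ is large enough.

\begin{corollary}[Bounded order]\label{cor:bounded}
Suppose $(A_0)$ holds and $\dim\h=\infty$. For fixed $D$ and $J$, we have $\Delta(\phi)\ge c\,n^{-\frac{2\theta}{2\theta+1}}$, where $c$ also depends on $K$, $D$ and $J$.
\end{corollary}

\begin{corollary}[Polynomial decay--lower bound]\label{cor:poly-lower}
Suppose $(A_0)$ and $(A_1)$ hold with $L(l)=l^{-\beta}$, and let $b:=\max(2,\beta)$. If $J=1$ and $D\le cn^{1/(b+5)}$, then
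\[
\Delta(\phi)\gtrsim\big(nD^{b+2}\big)^{-\frac{2\theta}{2\theta+1}}.
\]
If $JD=n^{o(1)}$, then $\Delta(\phi)\ge n^{-\frac{2\theta}{2\theta+1}-o(1)}$.
\end{corollary}

\begin{corollary}[Exponential decay--lower bound]\label{cor:exp-lower}
Suppose $(A_0)$ and $(A_1)$ hold with $L(l)=e^{-\tau l}$. If $J=1$ and $D\le c\log n$, then $\Delta(\phi)\gtrsim(ne^{CD})^{-\frac{2\theta}{2\theta+1}}$.
\end{corollary}

\begin{remark}
(i) The case $D=2$ shows that no choice of bandwidth, and no other kernel fixed in advance, improves the rate of the MMD test over $\PP_\Delta$. Under polynomial decay, a union of $n^{o(1)}$ such tests does not improve the exponent. Thus regularization can replace a shrinking bandwidth on Sobolev balls \citep{HS}, but the reverse replacement fails on $\PP_\Delta$.\vspace{1mm}\\
(ii) In the hard alternatives, one atom has a small mass that differs between $P$ and $Q$, and the other atoms have larger, random masses. To see the difference, a statistic has to give the light atom far more weight than the others, as division by the pooled counts does. A polynomial can single out only about as many atoms as its degree. Lemma~\ref{lem:cauchy} makes this precise when the masses are squares of Cauchy variables. The $l$th largest of these decays as $l^{-2}$, which explains the role of $\beta=2$.
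\end{remark}

\section{MMD tests with a learned kernel}\label{sec:learned}
A \emph{learned kernel of order $D$} is a positive semidefinite kernel $\hat K$ such that each $\hat K(x,x')$ is a $U$-statistic of order $D$ in $(Z_i)_{i=1}^s$ alone. Then $\widehat{\mathrm{MMD}}^2(\hat K)$ is a $U$-statistic of order $D+2$. Order zero means a kernel fixed in advance, and the kernel of \citet{HSL} has order $s$. In this section, we find what can be achieved in between.

\subsection{Test statistic}
Let $K_1=(1+K)/2$ and $\varphi(x)=K_1(\cdot,x)$. Define $S=\int\varphi\otimes\varphi\,dR$ and $\hat S=\frac1s\sum_i\varphi(Z_i)\otimes\varphi(Z_i)$. We use kernels $\hat K(x,x')=\inner{\varphi(x)}{B\varphi(x')}$, where $B$ should behave like a multiple of $(\hat S+\lambda I)^{-1}$ for a given $\lambda\in(0,1]$. The multiple is irrelevant, since a permutation test is unchanged by rescaling its statistic.

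The \emph{Fej\'er kernel} corresponds to $B=g(\hat S)$, where $k=\lfloor\lambda^{-1/2}\rfloor+1$ and
\[
g(\sin^2\vartheta)=\frac1{\sin^2\vartheta}\left(1-\frac{\sin^2k\vartheta}{k^2\sin^2\vartheta}\right).
\]
The \emph{Fredholm kernel} of order $D$ is the sum of bordered Gram determinants
\begin{equation}\label{eq:fredholm}
\hat K(x,x')=\sum_{A\subset\{1,\dots,s\},\ |A|\le D}(s\lambda)^{-|A|}\det\begin{pmatrix}K_1(x,x')&K_1(x,Z_A)\\K_1(Z_A,x')&K_1(Z_A,Z_A)\end{pmatrix}.
\end{equation}

\begin{theorem}[Approximate inverses]\label{thm:inverse}
Suppose $(A_0)$ holds.\\
(i) The Fej\'er kernel has order $\lfloor\lambda^{-1/2}\rfloor-1$, and $c(\hat S+\lambda I)^{-1}\preceq B\preceq C(\hat S+\lambda I)^{-1}$.\\
(ii) The Fredholm kernel equals $\inner{\varphi(x)}{B\varphi(x')}$ for a positive operator $B$. If $\Tr\big(\hat S(\hat S+\lambda I)^{-1}\big)\le D/2$, then
\[
\tfrac12(\hat S+\lambda I)^{-1}\preceq\frac{B}{\lambda\det(I+\hat S/\lambda)}\preceq(\hat S+\lambda I)^{-1}.
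\]
\end{theorem}

\subsection{Permutation test}
The permutation test rejects if $\widehat{\mathrm{MMD}}^2(\hat K)$ strictly exceeds the $(1-\alpha)$-quantile of its values over all permutations of the pooled sample. It has level $\alpha$ by exchangeability. Define
\[
\Nn(\lambda):=1+\sum_{l\ge1}\frac{L(l)}{L(l)+\lambda}.
\]

\begin{theorem}[Separation boundary--permutation]\label{thm:upper}
Suppose $(A_0)$ holds, $n\ge2$, $0<\lambda\le1$ and $s\ge C\lambda^{-1}\log(2/\lambda)$. Let $\hat K$ be the Fej\'er kernel, or the Fredholm kernel of order $D\ge8\Nn(\lambda)/\delta$. If
\begin{equation}\label{eq:upper}
n\Delta\min\big\{1,\Delta^{\frac1{2\theta}}/\lambda\big\}\ge C\sqrt{\Nn(\lambda)},
\end{equation}
then the permutation test has power at least $1-\delta$ on $\PP_\Delta$.
\end{theorem}

Regularization at level $\lambda$ is therefore available at order $O\big(\min\{\lambda^{-1/2},\Nn(\lambda)\}\big)$.

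\subsection{Optimality}
The next result shows that no learned kernel does better, whether or not it is a function of the covariance operator. For $L(l)=l^{-\beta}$, put
\[
b=\max(2,\beta),\qquad\gamma=b\Big(1-\frac1{2\beta}\Big),\qquad D_*=n^{\frac{\min(\beta,2)}{4\theta\beta+1}},\qquad\bar D=\min(D+1,D_*).
\]

\begin{theorem}[Separation boundary--learned kernels]\label{thm:lower}
Suppose $(A_0)$ and $(A_1)$ hold with $L(l)=l^{-\beta}$. Let $D\ge0$, $n\ge C$ and $s\ge C\bar D^{\,b+12}$. Let $\hat K$ be any learned kernel of order $D$, and put $\Delta=c(n\bar D^\gamma)^{-\frac{2\theta}{2\theta+1}}$. Then every level-$\alpha$ test based on $\widehat{\mathrm{MMD}}^2(\hat K)$ has power at most $\alpha+\delta$ at some $(P,Q)\in\PP_\Delta$.
\end{theorem}

\begin{corollary}[Polynomial decay--optimal order]\label{cor:poly}
Under the assumptions of Theorem~\ref{thm:lower}, the infimum $\Delta_D^*$ of $\Delta(\phi)$ over all such kernels and tests satisfies
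\[
\Delta^*_D\asymp\begin{cases}\big(n(D+1)^\gamma\big)^{-\frac{2\theta}{2\theta+1}},&D+1\le D_*,\\[1mm] n^{-\frac{4\theta\beta}{4\theta\beta+1}},&D+1\ge D_*.\end{cases}
\]
The upper bound also holds for $s=n$ and every $D$.
\end{corollary}

\begin{corollary}[Exponential decay--optimal order]\label{cor:exp}
Suppose $(A_0)$ and $(A_1)$ hold with $L(l)=e^{-\tau l}$ and $\theta>\frac12$. Let $s=n$ be large enough. Some level-$\alpha$ test based on a $U$-statistic of order at most $C\log n$ has $\Delta(\phi)\lesssim\sqrt{\log n}/n$. Every level-$\alpha$ test based on a $U$-statistic of order at most $c\log n$ has $\Delta(\phi)\ge n^{-1+c}$.
\end{corollary}

\begin{remark}
(i) For $\theta=\frac12$ and $\beta=2$, the boundary is $n^{-1/2}(D+1)^{-3/4}$ until it reaches $n^{-4/5}$ at $D\asymp n^{2/5}$.\vspace{1mm}\\
(ii) The condition on $s$ in Theorem~\ref{thm:lower} lets us treat the counts of $(Z_i)_i$ as continuous variables. For $s=n$, it holds whenever $D\le cn^{1/(b+12)}$. It holds for all $D$ if $\theta\ge\frac12+\frac6b$, and in particular if $\theta\ge\frac72$.
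\end{remark}

\section{Discussion}
The suboptimality of the MMD test over $\PP_\Delta$ is shared by every $U$-statistic of bounded order. For tests of MMD type, we have determined how the rate improves with the order, and the order at which the minimax rate is reached.

Three questions remain open. (i) For arbitrary $U$-statistics under polynomial decay, our bounds on the exponent of $D$ are $\gamma$ and $b+2$. They show that polynomial order is necessary and sufficient, but we have found the exact exponent only for learned kernels. (ii) We do not know whether Theorem~\ref{thm:lower} holds for every $s$. (iii) The proofs use that the statistic is symmetric in each sample, so they do not cover incomplete or weighted $U$-statistics. For growing order they also use $(A_1)$, which fails for continuous kernels on compact domains.

\section{Proofs}
We use four known facts, where $d_{\mathrm{TV}}$ is the total variation distance.
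\begin{itemize}
\item[(F1)] If $(N_0,\dots,N_m)$ is multinomial with parameters $n$ and $(p_0,\dots,p_m)$, then $(N_j)_{j\ge1}$ is within total variation distance $1-p_0$ of independent $\mathrm{Poi}(np_j)$ variables. This follows by conditioning on the sum from $d_{\mathrm{TV}}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ \citep{BH}.
\item[(F2)] $d_{\mathrm{TV}}(\mathrm{Poi}(x),\lfloor N(x,x)\rfloor)\le Cx^{-1/2}$, by the local limit theorem \citep[Chapter VII]{Petrov}.
\item[(F3)] Let $W$ be a multilinear polynomial of degree at most two in independent fair signs, with variance one. Suppose each influence (the sum of the squared coefficients of the terms containing a given sign) is at most $\iota$. Then $\sup_q\Prob\{|W-q|\le x\}\le C(x^{1/2}+\iota^{1/16})$ \citep{CW,MOO}.
\item[(F4)] If $0<\lambda\le1$ and $s\ge C\lambda^{-1}\log(2/\lambda)$, then $\frac12(S+\lambda I)\preceq\hat S+\lambda I\preceq\frac32(S+\lambda I)$ with probability at least $1-\delta/4$. This is the dimension-free operator Bernstein inequality \citep{HKZ,Minsker}. The whitened summands have norm at most $1/\lambda$, and their variance has norm at most $1/\lambda$ and trace at most $1/\lambda^2$.
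\end{itemize}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof-general}
After renaming $\delta$, it suffices to bound the power by $\alpha$ plus an absolute multiple of $\delta$. Let $a$ and $\varepsilon$ be as in Lemma~\ref{lem:alt}. Draw $i$ and $r_1,\dots,r_m$ from the prior of Lemma~\ref{lem:alt}(ii), with $k=m$ and $v=c_2L_m/2$. Put $\omega=(\delta/J)^2$. The hypotheses give
\begin{equation}\label{eq:cond}
nv\ge Cm^5,\qquad a\le na\Delta\le c\,\omega^5v/m^2,
\end{equation}
with $C$ as large and $c$ as small as we wish. In particular $a\le v$, so the event $\Omega$ of that lemma has probability at least $1-\delta$.

\emph{Step 1: Poisson counts.} After eliminating the counts at $x_0$, each statistic is a polynomial of degree at most $D$ in the counts at $x_1,\dots,x_m$. We replace these counts by independent Poisson variables. We keep the same polynomials, and define the thresholds and the decision rule arbitrarily when $\Omega$ fails or the unlabeled counts are unattainable. By (F1), on $\Omega$ this changes the rejection probability under $(P,Q)$, and under $(R,R)$, by at most $5\delta$.

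In the Poisson model, the pooled count $M_j\sim\mathrm{Poi}(2nr_j)$ and the $Z$-count $N_j\sim\mathrm{Poi}(nr_j)$ have the same law under $(P,Q)$ and $(R,R)$. Given these counts, the labels of the pooled observations are independent signs. They are all fair under $(R,R)$. Under $(P,Q)$, those at $x_i$ have mean $\varepsilon$ and the rest are fair.

\emph{Step 2: three labelings.} Let $\sigma$ be the labeling under $(P,Q)$. Let $\sigma^0$ agree with $\sigma$ away from $x_i$ and have fresh fair signs at $x_i$. Let $\sigma'$ be an independent fair labeling. Fix one of the statistics, $T$. We claim that, including the randomness of the prior,
\begin{equation}\label{eq:signs}
\Prob\big\{\sgn(T(\sigma)-T(\sigma'))\ne\sgn(T(\sigma^0)-T(\sigma'))\big\}\le\omega,
\end{equation}
where $\sgn0=0$. Split $M_j$ into four counts according to $(\sigma,\sigma')$, and split $N_j$ into two by fair coins. This gives $z_j\in\mathbb Z^6$. For $j\ne i$, its coordinates are independent $\mathrm{Poi}(\ell_0+\ell y_j^2)$ variables given the prior, where $\ell_0=na/2$ and $\ell=nv/2$. Now $T(\sigma)-T(\sigma')=V(z_1,\dots,z_m)$ for a polynomial $V$ of degree at most $D$. Replacing $\sigma$ by $\sigma^0$ only replaces $z_i$ by another vector $z_i^0$.

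The pair $(z_i,z_i^0)$ is independent of $i$ and of the other blocks. Since $\varepsilon^2a=\Delta\ge1/n$, both of its members satisfy $\E|z-\ell_0\one|^2+\ell_0\lesssim n^2a\Delta$. Hence, with probability at least $1-\omega/2$, both satisfy the hypothesis of Lemma~\ref{lem:block} with $\Xi^2=Cn^2a\Delta/\omega$. Apply that lemma to each of them, with the same $z^\circ$. The left side of \eqref{eq:signs} is then at most $\omega/2$ plus an absolute multiple of
\[
\frac Dm+\frac{mD\log^2\ell}{\sqrt\ell}+\Big(\frac{m\Xi}{\sqrt\ell}\Big)^{1/2}.
\]
By \eqref{eq:cond}, the second term is at most $D/m$ and the third is a small multiple of $\omega$. So \eqref{eq:signs} holds if $C_0\delta^2$ is a large enough absolute constant.

\emph{Step 3: from signs to thresholds.} Condition on $\G$ and the prior. Then the half-line $H$ attached to $T$ is fixed, and $T(\sigma')$ has the law of $T(\sigma^0)$ and is independent of $(\sigma,\sigma^0)$. Let $e$ be the conditional probability of $E=\{T(\sigma)\in H,\ T(\sigma^0)\notin H\}$, and put
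\[
U(x)=\Prob\{T(\sigma')\ge x,\ T(\sigma')\notin H\}.
\]
On $E$, the signs in \eqref{eq:signs} differ whenever $T(\sigma')\ge T(\sigma^0)$ and $T(\sigma')\notin H$. Also $\Prob\{T(\sigma^0)\notin H,\ U(T(\sigma^0))\le w\}\le w$ for all $w\ge0$. So the signs differ with conditional probability at least
\[
\E\big[U(T(\sigma^0));E\big]\ge\int_0^e(e-w)\,dw=e^2/2.
\]
By Jensen's inequality, $E$ has unconditional probability at most $\sqrt{2\omega}$. The same argument applies to $-T$. A union bound over the $J$ statistics shows that the test decides differently on $\sigma$ and $\sigma^0$ with probability at most $2J\sqrt{2\omega}\le3\delta$.

For some outcome of the prior in $\Omega$, this probability is at most $6\delta$. By Step 1, the power at that $(P,Q)$ is at most $\alpha+16\delta$.\qed

\subsection{Proof of Corollaries~\ref{cor:bounded}--\ref{cor:exp-lower}}
The preceding proof uses $(A_1)$ for a single $m$, which does not depend on $\kappa_0$. If $\dim\h=\infty$, there are $m+1$ points with a nonsingular Gram matrix, and these satisfy $(A_1)$ for some $\kappa_0$. This gives Corollary~\ref{cor:bounded}. The other two follow from $L_m=m^{-b}$ under polynomial decay and $L_m\ge e^{-\tau m}m^{-2}$ under exponential decay.\qed

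\subsection{Proof of Theorem~\ref{thm:inverse}}
\emph{(i)} The spectrum of $\hat S$ lies in $[0,1]$. Write $x=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$. Fej\'er's identity gives
\[
xg(x)=\frac2{k^2}\sum_{|j|<k}(k-|j|)\sin^2j\vartheta.
\]
Each $\sin^2j\vartheta$ is a polynomial of degree $|j|$ in $x$ that vanishes at zero. So $g$ has degree $k-2$, and the kernel is a $V$-statistic of that order. The identity also gives $xg(x)\le2\min(1,k^2x)$. If $k\sin\vartheta\ge\frac32$, the definition of $g$ gives $xg(x)\ge\frac59$. Otherwise $k\vartheta\le\frac{3\pi}4$, so $\sin^2j\vartheta\gtrsim j^2x$ for $|j|<k$, and $xg(x)\gtrsim k^2x$. Thus $g(x)\asymp(x+k^{-2})^{-1}\asymp(x+\lambda)^{-1}$.

\emph{(ii)} Write $Z=(Z_1,\dots,Z_s)$. By the Schur complement and Woodbury formulas,
\[
\det\begin{pmatrix}K_1(x,x')&K_1(x,Z)\\\frac zsK_1(Z,x')&I+\frac zsK_1(Z,Z)\end{pmatrix}=\inner{\varphi(x)}{\det(I+z\hat S)(I+z\hat S)^{-1}\varphi(x')}.
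\]
Expanding the left side in principal minors shows that \eqref{eq:fredholm} is its Taylor polynomial of degree $D$, evaluated at $z=1/\lambda$. So $B$ is diagonal in an eigenbasis of $\hat S$, null vectors included. If $(\hat\lambda_j)_j$ are the eigenvalues of $\hat S$, the $l$th eigenvalue of $B$ is
\[
\sum_{A\not\ni l,\ |A|\le D}\ \prod_{j\in A}\frac{\hat\lambda_j}\lambda=\frac{\det(I+\hat S/\lambda)}{1+\hat\lambda_l/\lambda}\ \Prob\Big\{\sum_{j\ne l}\xi_j\le D\Big\},
\]
where the $\xi_j$ are independent Bernoulli variables with means $\hat\lambda_j/(\hat\lambda_j+\lambda)$. Under the trace condition, Markov's inequality puts the probability in $[\frac12,1]$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The covariance operator $\Sigma$ of $\varphi$ under $R$ has eigenvalues $\lambda_l/2$, and $S-\Sigma$ is positive of rank one. Hence $\Tr(S(S+\lambda I)^{-1})\le\Nn(\lambda)$. This trace is concave in $S$. So, by Markov's inequality, the condition of Theorem~\ref{thm:inverse}(ii) holds with probability at least $1-\delta/4$. Combining this with (F4), we see that for either kernel, with probability at least $1-\delta/2$, we may rescale $B$ so that
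\[
c(S+\lambda I)^{-1}\preceq B\preceq C(S+\lambda I)^{-1}.
\]
Condition on such a sample $(Z_i)_i$, and let $\Lambda$ and $\eta$ be as in Lemma~\ref{lem:power} for the feature map $B^{1/2}\varphi$. Since $\Sigma\preceq S$,
\[
\Lambda=\|\Sigma^{1/2}B\Sigma^{1/2}\|_{\mathrm{HS}}\lesssim\|\Sigma(\Sigma+\lambda I)^{-1}\|_{\mathrm{HS}}\le\sqrt{\Nn(\lambda)}.
\]
For $f\in\h$, the function $f-\int f\,dR$ has norm at most $2\norm f_\h$ in the space of $K_1$. Using these functions in the variational formula for $(S+\lambda I)^{-1}$ gives
\[
\eta\gtrsim\sup_{0\ne f\in\h}\frac{\big(\int f\,d(P-Q)\big)^2}{\mathrm{Var}_Rf+\lambda\norm f_\h^2}=4\sum_l\frac{\lambda_l}{\lambda_l+\lambda}u_l^2,
\]
where the $u_l$ are the coefficients of $u$ along the eigenfunctions of $\T$. The last identity is the representation of the regularized discrepancy in \citet[Section 4]{HSL}.

Since $\sum_l\lambda_l^{-2\theta}u_l^2\le1$, the indices with $\lambda_l<(\Delta/2)^{1/2\theta}$ contribute at most $\Delta/2$ to $\sum_lu_l^2\ge\Delta$. Hence $\eta\gtrsim\Delta\min\{1,\Delta^{1/2\theta}/\lambda\}$. By \eqref{eq:upper} and Lemma~\ref{lem:power}, the conditional power is at least $1-\delta/2$.\qed

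\subsection{Proof of Theorem~\ref{thm:lower}}
As before, absolute multiples of $\delta$ are harmless. Put $\lambda_*=D_*^{-b}=n^{-\frac{2\beta}{4\theta\beta+1}}$, so that $n\lambda_*^{2\theta}=\lambda_*^{-1/2\beta}$. Define
\[
k=\lceil C_1(D+1)/\delta\rceil,\qquad m=\lceil k^{b/\beta}\rceil,\qquad v=c_3k^{-b},
\]
where $C_1$ is a large absolute constant. Then $m\asymp v^{-1/\beta}$. If $c_3$ is small, then $v(k^2/l^2+m/l)\le c_2l^{-\beta}$ for all $l\le m$; here we use $m=k$ when $\beta\ge2$.

Suppose first that $v\ge\lambda_*$, so that $\bar D=D+1$. The $\Delta$ of the theorem and the corresponding $a$ of Lemma~\ref{lem:alt} satisfy
\begin{equation}\label{eq:small}
na\Delta\le c_4v\sqrt m,\qquad\lambda_*\lesssim a\le v,
\end{equation}
where $c_4$ can be made as small as we wish through the constant in $\Delta$. Draw $t,i,y$ and $r$ from the prior of Lemma~\ref{lem:alt}(ii). For $1\le j,l\le m$, define
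\[
G_{jl}=\hat K(x_j,x_l)-\hat K(x_j,x_0)-\hat K(x_0,x_l)+\hat K(x_0,x_0).
\]
The matrix $G$ is positive semidefinite. Its entries are polynomials of degree at most $D$ in the frequencies $\hat r_j=N_j/s$, $j\ge1$, of the sample $(Z_i)_i$. Steps 1 and 2 show that, up to an event of probability $O(\delta)$,
\begin{equation}\label{eq:key}
mv^2G_{ii}^2\le C\sum_{j=1}^mr_j^2G_{jj}^2,
\end{equation}
with $C$ independent of $c_4$. In these two steps, (F1) lets us take the $N_j$ to be independent Poisson variables given $r$.

\emph{Step 1: continuous frequencies.} The variable $\hat a:=\hat r_i$ is independent of $(t,i,y)$. Condition on it, and define
\[
\Gamma_j(y)=G_{jj}(\hat a+vy_1^2,\dots,\hat a+vy_m^2),\qquad V(y)=\sum_{j=1}^my_j^4\Gamma_j(y)^2,\qquad\pi_j(y)=\frac{y_j^4\Gamma_j(y)^2}{V(y)},
\]
with $0/0=0$. For a function $F$ of $y$, write $F[w]$ for its value when $y_i$ is replaced by $w$. Since $\sum_j\pi_j\le1$ and $i$ is uniform, with probability at least $1-\delta$ we have
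\begin{equation}\label{eq:share}
\int\pi_i[w]\,\nu_t(w)\,dw\le\frac1{\delta m}.
\end{equation}

Next, $V$ has degree at most $4D+4$. Condition on which coordinates of $y$ come from the Cauchy component of $\nu_t$, and on the values of the others. By Lemma~\ref{lem:cauchy}, the expected number of Cauchy coordinates in which $V$ is not $t$-flat is $O(D+1)$. Each coordinate is of Cauchy type with probability $k/m$, independently of whether $V$ is $t$-flat in it. Hence $V[\cdot]$ fails to be $t$-flat with probability $O((D+1)/k)\le\delta$.

Suppose that \eqref{eq:share} holds, that $V[\cdot]$ is $t$-flat, and that $\Gamma_i[0]\ne0$. Let $\xi$ have the Cauchy density $f_t$. Formula \eqref{eq:poisson} gives $\log\Gamma_i[0]^2\le\E\log\Gamma_i[\xi]^2$ and $\E\log|\xi|=\log t\ge0$. Therefore
\begin{align*}
\log\Gamma_i[0]^2&\le\E\log\pi_i[\xi]+\E\log V[\xi]\\
&\le\log\int\pi_i[w]\,\nu_t(w)\,dw+\E\log\frac{f_t(\xi)}{\nu_t(\xi)}+\log V[0]+1,
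\end{align*}
by Jensen's inequality and flatness. Since $f_t\le1$ and $\nu_t(w)\ge\frac1{2\pi}(1+w^2)^{-2}$, the second term is bounded by an absolute constant. We obtain
\begin{equation}\label{eq:cont}
m\,\Gamma_i[0]^2\le CV[0],
\end{equation}
which is trivial when $\Gamma_i[0]=0$.

\emph{Step 2: actual frequencies.} With probability at least $1-\delta$, we have $|\hat a-a|\le\sqrt{v/(\delta s)}$. Condition on such an $\hat a$, and on $t$ and $i$. For $j\ne i$, let $\hat y_j$ be the principal square root of $(\hat r_j-\hat a)/v$, which may be imaginary, and let $\hat y_i=0$. Then $\Gamma_j(\hat y)=G_{jj}$ for all $j$. For $j\ne i$,
\[
\E\big(|\hat y_j^2-y_j^2|\ \big|\ y_j\big)\lesssim\frac{1+|y_j|}{\sqrt{sv}},\qquad\big|\hat y_j-|y_j|\big|\le\min\left\{|\hat y_j^2-y_j^2|^{1/2},\ \frac{|\hat y_j^2-y_j^2|}{|y_j|}\right\}.
\]
So the independent pairs $(|y_j|,\hat y_j)$ satisfy the assumptions of Lemma~\ref{lem:perturb}, with $h_j=2$ and $e_j=C(sv)^{-1/4}$.

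Apply that lemma to $\Gamma_i[0]$ and $V[0]$, which are even in each variable, and to each coordinate function separately. The total failure probability is $O\big(km\,\psi((sv)^{-1/4})\big)$. This is at most $\delta$, because $sv$ is at least a large multiple of $k^{12}$, while $km\le2k^{1+b/\beta}$ and $1+b/\beta<3$. Outside this event,
\[
G_{ii}^2\le3\Gamma_i[0]^2,\qquad V[0]\le3V(\hat y)\le48\sum_{j\ne i}y_j^4G_{jj}^2.
\]
Since $vy_j^2\le r_j$ for $j\ne i$, inequality \eqref{eq:cont} yields \eqref{eq:key}.

\emph{Step 3: the power.} Centering $\hat K$ at $x_0$ does not change \eqref{eq:mmd}. An ordered pair of distinct pooled observations with labels $\sigma_p,\sigma_q$ has weight $\frac{1+\sigma_p\sigma_q}{2n(n-1)}-\frac{1-\sigma_p\sigma_q}{2n^2}$ in \eqref{eq:mmd}. So, given $\G$, the statistic is an increasing affine function of
\[
W(\sigma)=\sum_{j,l=1}^mG_{jl}w_jw_l,
\]
where $w_j$ is the sum of the labels at $x_j$. The test is thus based on $W$. Pass to Poisson counts for the $X$- and $Y$-samples, and couple $\sigma$ with $\sigma^0$, as in Section~\ref{sec:proof-general}.

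Since $\theta\ge\frac12$, \eqref{eq:small} gives $na\gtrsim n^{1/(4\theta\beta+1)}$ and $m\lesssim n$. By Poisson tail bounds, $2\le nr_j\le M_j\le3nr_j$ for all $j$ with probability $1-o(1)$. Condition on $\G$ and the prior, and assume that this event and \eqref{eq:key} hold. Put $\Lambda^2=\sum_{j,l}G_{jl}^2M_jM_l$. If $\Lambda=0$, then $W\equiv0$ and the test ignores the labels. So let $\Lambda>0$.

Under either labeling, $\E w_i^2\le M_i+\varepsilon^2M_i^2\le12n^2a\Delta$. Hence \eqref{eq:small} and \eqref{eq:key} give
\[
G_{ii}\,\E w_i^2\le C\frac{\Lambda}{nv\sqrt m}\,n^2a\Delta\le Cc_4\Lambda.
\]
The terms of $W$ that involve $w_i$ are $G_{ii}w_i^2+2w_i\sum_{l\ne i}G_{il}w_l$. Writing $G$ as the Gram matrix of vectors $g_l$, we have
\[
\E\Big(\sum_{l\ne i}G_{il}w_l\Big)^2\le\sum_lM_l\inner{g_i}{g_l}^2\le\norm{g_i}^2\Big\|\sum_lM_l\,g_l\otimes g_l\Big\|_{\mathrm{HS}}=G_{ii}\Lambda.
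\]
It follows that $\E|W(\sigma)-W(\sigma^0)|\le C\sqrt{c_4}\,\Lambda$.

As a multilinear polynomial in the fair signs, $W(\sigma^0)$ has variance in $[\Lambda^2,2\Lambda^2]$ and influences at most $4\Lambda^2/\min_jM_j$. By (F3) and Markov's inequality, for any $x>0$, the test decides differently on $\sigma$ and $\sigma^0$ with conditional probability at most $C\sqrt{c_4}/x+C\sqrt x+o(1)$. Choose $x$ and then $c_4$ so that this is at most $\delta$ for large $n$. Averaging over the prior and undoing the Poisson approximation, as at the end of Section~\ref{sec:proof-general}, gives the result.

\emph{Step 4: the case $v<\lambda_*$.} Now $\bar D\asymp D_*$, so $\Delta$ is a small multiple of $\lambda_*^{2\theta}$. Redefine $m=\lfloor(c_1/a)^{1/\beta}\rfloor$ and $v=a$. Take $r_1=\dots=r_m=a$ and $i$ uniform, so that Lemma~\ref{lem:alt}(i) applies. Then \eqref{eq:small} holds, because $n\lambda_*^{2\theta}=\lambda_*^{-1/2\beta}$. Since $R$ does not depend on $i$, the matrix $G$ is independent of $i$, and \eqref{eq:key} holds with probability at least $1-\delta$ by Markov's inequality. Step 3 applies without change.\qed

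\subsection{Proof of Corollaries~\ref{cor:poly} and \ref{cor:exp}}
The lower bound in Corollary~\ref{cor:poly} is Theorem~\ref{thm:lower}, since $(nD_*^\gamma)^{-\frac{2\theta}{2\theta+1}}=n^{-\frac{4\theta\beta}{4\theta\beta+1}}$. For the upper bound, take $\lambda=\min(1,C_2\bar D^{-b})$ with $C_2$ large. Then $\lambda\ge\lambda_*$ and $\Nn(\lambda)\lesssim\lambda^{-1/\beta}$. If $\beta\le2$ or $\lambda=1$, the Fej\'er kernel has order at most $D$. Otherwise $8\Nn(\lambda)/\delta\le D$, and we use the Fredholm kernel. Both $s\ge C\bar D^{\,b+12}$ and $s=n$ meet the requirement of Theorem~\ref{thm:upper}.

Let $\Delta$ be a large multiple of $(n\bar D^\gamma)^{-\frac{2\theta}{2\theta+1}}$. Then $n\Delta^{1+1/2\theta}\ge C\lambda^{1-1/2\beta}$ and $n\Delta\ge C\lambda_*^{-1/2\beta}\ge C\lambda^{-1/2\beta}$, which together give \eqref{eq:upper}.

For Corollary~\ref{cor:exp}, apply Theorem~\ref{thm:upper} to the Fredholm kernel with $\lambda=n^{-1/2\theta}$, for which $\Nn(\lambda)\lesssim\log n$. The lower bound is Corollary~\ref{cor:exp-lower} with $D/\log n$ small.\qed

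\begin{thebibliography}{99}
\small
\bibitem[Balasubramanian et~al.(2021)]{BLY} K.~Balasubramanian, T.~Li, and M.~Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. \emph{J. Mach. Learn. Res.}, 22(1):1--45, 2021.
\bibitem[Barbour and Hall(1984)]{BH} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95:473--480, 1984.
\bibitem[Batu et~al.(2013)]{Batu} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. Testing closeness of discrete distributions. \emph{J. ACM}, 60(1), 2013.
\bibitem[Carbery and Wright(2001)]{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.
\bibitem[Chan et~al.(2014)]{CDVV} S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.
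\bibitem[Daniels(1945)]{Daniels} H.~E. Daniels. The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. London A}, 183:405--435, 1945.
\bibitem[Derezi\'nski and Mahoney(2021)]{DM} M.~Derezi\'nski and M.~W. Mahoney. Determinantal point processes in randomized numerical linear algebra. \emph{Notices Amer. Math. Soc.}, 68(1):34--45, 2021.
\bibitem[Diakonikolas et~al.(2025)]{DKLP} I.~Diakonikolas, D.~M. Kane, S.~Liu, and T.~Pittas. PTF testing lower bounds for non-Gaussian component analysis. In \emph{FOCS}, 2025.
\bibitem[Engl et~al.(1996)]{Engl} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem[Fredholm(1903)]{Fredholm} I.~Fredholm. Sur une classe d'\'equations fonctionnelles. \emph{Acta Math.}, 27:365--390, 1903.
\bibitem[Gretton et~al.(2012)]{gretton} A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.
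\bibitem[Hagrass and Sriperumbudur(2026)]{HS} O.~Hagrass and B.~K. Sriperumbudur. Regularization vs.\ convolution in kernel-based hypothesis testing. arXiv:2611.06778, 2026.
\bibitem[Hagrass et~al.(2024)]{HSL} O.~Hagrass, B.~K. Sriperumbudur, and B.~Li. Spectral regularized kernel two-sample tests. \emph{Ann. Statist.}, 52(3):1076--1101, 2024. arXiv:2212.09201.
\bibitem[Hsu et~al.(2012)]{HKZ} D.~Hsu, S.~M. Kakade, and T.~Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem[Kane(2011)]{Kane} D.~M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity}, 20:389--412, 2011.
\bibitem[Kim et~al.(2022)]{KBW} I.~Kim, S.~Balakrishnan, and L.~Wasserman. Minimax optimality of permutation tests. \emph{Ann. Statist.}, 50(1):225--251, 2022.
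\bibitem[Kong and Valiant(2018)]{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem[Kunisky(2024)]{Kunisky} D.~Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.
\bibitem[Lacroix et~al.(2026)]{Lacroix} P.~Lacroix, B.~Michel, F.~Picard, and V.~Rivoirard. Non-asymptotic two-sample kernel testing with the spectrally truncated normalized MMD. arXiv:2604.07153, 2026.
\bibitem[Li and Yuan(2024)]{LY} T.~Li and M.~Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem[Minsker(2017)]{Minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127:111--119, 2017.
\bibitem[Mossel et~al.(2010)]{MOO} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.}, 171:295--341, 2010.
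\bibitem[Mukherjee and Sriperumbudur(2025)]{MS} S.~Mukherjee and B.~K. Sriperumbudur. Minimax optimal kernel two-sample tests with random features. arXiv:2502.20755, 2025.
\bibitem[Petrov(1975)]{Petrov} V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem[Robins et~al.(2008)]{Robins} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421. IMS, 2008.
\bibitem[Schrab et~al.(2023)]{Schrab} A.~Schrab, I.~Kim, M.~Albert, B.~Laurent, B.~Guedj, and A.~Gretton. MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.}, 24(194):1--81, 2023.
\end{thebibliography}

\appendix
\section{Technical results}
In Lemmas~\ref{lem:cauchy}--\ref{lem:block}, all constants are absolute. Let $f_t(w)=\frac t{\pi(t^2+w^2)}$ be the Cauchy density of scale $t$. If $\xi\sim f_t$, the Poisson formula for the half-plane gives
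\begin{equation}\label{eq:poisson}
\E\log|\xi-\zeta|=\tfrac12\log\big((\Re\zeta)^2+(t+|\Im\zeta|)^2\big),\qquad\zeta\in\mathbb C.
\end{equation}
In particular, $\log|p(0)|\le\E\log|p(\xi)|$ for every polynomial $p$. Call $p$ \emph{$t$-flat} if $p\equiv0$, or if $p$ has no zero in $\{|\zeta|\le2\}$ and $\E\log|p(\xi)|\le\log|p(0)|+1$. A polynomial $V$ on $\R^m$ is $t$-flat in coordinate $j$ at the point $y$ if $w\mapsto V(y_1,\dots,y_{j-1},w,y_{j+1},\dots,y_m)$ is $t$-flat. This property does not depend on $y_j$.

\begin{lemma}\label{lem:cauchy}
Let $V$ be a polynomial of degree at most $d$ on $\R^m$. Let $t$ be uniform on $[1,2]$ and, given $t$, let $y_1,\dots,y_m$ be independent with density $f_t$. Then the expected number of coordinates in which $V$ is not $t$-flat at $y$ is at most $Cd$.
\end{lemma}
\begin{proof}
Assume $V\not\equiv0$, so that its one-variable restrictions are almost surely nonzero. Let $I_j$ be the sum of
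\[
\omega_t(\zeta)=\frac{t(t+|\Im\zeta|)}{(\Re\zeta)^2+(t+|\Im\zeta|)^2}\in(0,1]
\]
over the zeros $\zeta$ of the $j$th restriction $p$, with multiplicity. Suppose $I_j<\frac19$. Since $\omega_t(\zeta)\ge t^2/(|\zeta|+t)^2$, every zero satisfies $|\zeta|>2t$. By \eqref{eq:poisson},
\[
\E\log|p(\xi)|-\log|p(0)|=\frac12\sum_\zeta\log\Big(1+\frac{t^2+2t|\Im\zeta|}{|\zeta|^2}\Big)\le\frac94I_j<1.
\]
So $p$ is $t$-flat, and it remains to show that $\sum_j\E I_j\le Cd$.

Let $\xi_1,\dots,\xi_m$ be independent with density $f_1$, and put $F(t_1,\dots,t_m)=\E\log|V(t_1\xi_1,\dots,t_m\xi_m)|$ for $t_j>0$. The positive part of the logarithm is integrable. So is the negative part: the right side of \eqref{eq:poisson} is at least $\log t$, so we may pass to the leading coefficient in one variable and use induction on $m$. As $|\partial_tf_t|\le f_t/t$, the function $F$ is continuously differentiable.

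Applying $t\partial_t$ to the right side of \eqref{eq:poisson} gives $\omega_t(\zeta)$. Hence $\bar F(t)=F(t,\dots,t)$ satisfies
\[
t\bar F'(t)=\sum_j\E(I_j\mid t)\ge0\qquad\text{for all }t>0.
\]
Therefore
\[
\sum_j\E I_j=\int_1^2t\bar F'(t)\,dt\le2\big(\bar F(2)-\bar F(1)\big)\le2\Big(\int_2^3\bar F(t)\,dt-\int_0^1\bar F(t)\,dt\Big).
\]
Almost surely, $t\mapsto V(t\xi_1,\dots,t\xi_m)$ is a nonzero polynomial with at most $d$ zeros. A zero $\zeta$ contributes $\int_2^3\log|t-\zeta|\,dt-\int_0^1\log|t-\zeta|\,dt$ to the last difference. This function of $\zeta$ is continuous on $\mathbb C$ and vanishes at infinity, so it is bounded.
\end{proof}

Put $\psi(x)=x\log(e+1/x)$ for $x>0$.

\begin{lemma}\label{lem:perturb}
Let $(\xi_j,\xi_j')$ be finitely many independent pairs. Suppose $\xi_j$ is real with density at most $h_j$, $\xi'_j$ is complex, and $\E(|\xi_j'-\xi_j|\mid\xi_j)\le e_j$. For every polynomial $V$ of degree at most $d$,
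\[
\Prob\big\{|V(\xi')-V(\xi)|>\tfrac23|V(\xi)|\big\}\le Cd\sum_j\psi(h_je_j).
\]
\end{lemma}
\begin{proof}
Replace $\xi_j$ by $\xi_j'$ one index at a time. Almost surely, step $j$ multiplies the value by $\prod_\zeta\big(1+\frac{\xi_j'-\xi_j}{\xi_j-\zeta}\big)$, where $\zeta$ runs over the zeros of the current one-variable restriction. If that restriction is identically zero, we take the empty product. There are at most $d$ zeros, and they are independent of $(\xi_j,\xi_j')$. Each satisfies
\[
\E\min\Big\{1,\frac{|\xi_j'-\xi_j|}{|\xi_j-\zeta|}\Big\}\le h_j\int_{|w|\le1/(2h_j)}\min\Big\{1,\frac{e_j}{|w|}\Big\}\,dw\le C\psi(h_je_j).
\]
If these minima sum to at most $\frac12$, the product of all the factors is within $e^{1/2}-1<\frac23$ of one. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:block}
Let $t$ and $y$ be as in Lemma~\ref{lem:cauchy}, and let $\ell\ge2$, $\ell_0\ge0$. Given $y$, let $z_1,\dots,z_m\in\mathbb Z^6$ have independent coordinates, those of $z_j$ being $\mathrm{Poi}(\ell_0+\ell y_j^2)$. Independently, let $i$ be uniform on $\{1,\dots,m\}$ and $z^\circ\sim N((\ell_0+\ell)\one,\ell I_6)$. Let $V$ be a real polynomial of degree at most $D$ in $(z_1,\dots,z_m)$, and write $V[z]$ for its value with $z_i$ replaced by $z$. If $z\in\R^6$ satisfies $|z-\ell_0\one|^2+\ell_0\le\Xi^2$, then
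\[
\Prob\{\sgn V[z]\ne\sgn V[z^\circ]\}\le C\left(\frac Dm+\frac{mD\log^2\ell}{\sqrt\ell}+\Big(\frac{m\Xi}{\sqrt\ell}\Big)^{1/2}\right).
\]
\end{lemma}
\begin{proof}
We may assume $D\ge1$ and $m\Xi\le\sqrt\ell$. With independent $W_j\sim N(0,I_6)$, define the curves
\[
\chi_j(w)=z+\ell w^2\one+\sqrt\ell\,wW_j.
\]
We first replace $z_j$ by $\lfloor\chi_j(y_j)\rfloor$ for $j\ne i$, and $z^\circ$ by $\chi_i(1)$. By (F2), replacing the Poisson variables by rounded normal variables with the same mean and variance costs at most
\[
Cm\,\E\min\{1,(\sqrt\ell|y_1|)^{-1}\}\le Cm\ell^{-1/2}\log\ell
\]
in total variation. For $x=\ell y_j^2$, the squared Hellinger distance between $N((\ell_0+x)\one,(\ell_0+x)I_6)$ and $N(z+x\one,xI_6)$ is at most $C\min(1,\Xi^2/x)$, whose mean is at most $C\Xi/\sqrt\ell$. Squared Hellinger distance is subadditive over products, so passing to $\lfloor\chi_j(y_j)\rfloor$ costs at most $C(m\Xi/\sqrt\ell)^{1/2}$. Replacing $z^\circ$ costs at most $\Xi/\sqrt\ell$.

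Next, we remove the rounding. Given $y$, $i$ and $W_i$, the coordinates of $\chi_j(y_j)$, $j\ne i$, are independent with densities at most $(\sqrt\ell|y_j|)^{-1}$. Apply Lemma~\ref{lem:perturb} with block $i$ fixed at $z$, and again with it fixed at $\chi_i(1)$. Both signs are preserved, except with probability
\[
CDm\,\E\min\big\{1,\psi\big((\sqrt\ell|y_1|)^{-1}\big)\big\}\le CDm\,\ell^{-1/2}\log^2\ell.
\]

Finally, given $(W_j)_j$, the function $y\mapsto V(\chi_1(y_1),\dots,\chi_m(y_m))$ is a polynomial of degree at most $2D$. The two numbers now being compared are its values at $y_i=0$ and at $y_i=1$. They have the same sign if it is $t$-flat in coordinate $i$. By Lemma~\ref{lem:cauchy}, this fails with probability at most $CD/m$.
\end{proof}

\begin{lemma}\label{lem:alt}
Suppose $(A_0)$ and $(A_1)$ hold. For $\Delta>0$, put $a=(2\Delta)^{1/2\theta}/\kappa_0$ and $\varepsilon=\sqrt{\Delta/a}$. There are constants $c_1,c_2>0$ with the following properties.\vspace{1mm}\\
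(i) Let $r_1,\dots,r_m\ge a$ with $r_i=a$, and let $r_{(l)}$ be the $l$th largest of them. Suppose $r_{(l)}\le c_1L(l)$ for all $l\le m$. Then $r_0:=1-\sum_{j\ge1}r_j\ge1-\delta$. Let $R$ give mass $r_j$ to $x_j$. Obtain $P$ from $R$ by moving mass $\varepsilon a$ from $x_0$ to $x_i$, and put $Q=2R-P$. Then $(P,Q)\in\PP_\Delta$.\vspace{1mm}\\
(ii) Let $1\le k\le m$ and $v\ge a$ satisfy $v(k^2/l^2+m/l)\le c_2L(l)$ for all $l\le m$. Draw $t$ uniformly from $[1,2]$ and, given $t$, draw $y_1,\dots,y_m$ independently from
\[
\nu_t(w)=\frac kmf_t(w)+\Big(1-\frac km\Big)\frac2{\pi(1+w^2)^2}.
\]
Independently, draw $i$ uniformly from $\{1,\dots,m\}$. Put $r_i=a$ and $r_j=a+vy_j^2$ for $j\ne i$. Then the event $\Omega$ that the hypothesis of (i) holds has probability at least $1-\delta$.
\end{lemma}
\begin{proof}
\emph{(i)} Since $L$ is summable, $\sum_{j\ge1}r_j\le Cc_1\le\delta$. In particular $a\le\frac12\le r_0$ and $2\Delta\le1$. As $\theta\ge\frac12$, this gives $\varepsilon\le1$, so $P$ and $Q$ are probability measures. For $f$ with $R$-mean zero, $(A_1)$ gives
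\[
\kappa_0\sum_{j\ge0}r_j^2f(x_j)^2\le\inner f{\T f}_{L^2(R)}\le\kappa_0^{-1}\sum_{j\ge0}r_j^2f(x_j)^2.
\]
So $\T\succeq\kappa_0aI$ on mean-zero functions. Since $\norm u^2_{L^2(R)}=\Delta(1+a/r_0)\in[\Delta,2\Delta]$, we get $\|\T^{-\theta}u\|_{L^2(R)}^2\le2\Delta(\kappa_0a)^{-2\theta}=1$.

By the Cauchy--Schwarz inequality, $r_0^2f(x_0)^2\le(1-r_0)\norm f^2_{L^2(R)}$. Hence $\lambda_1\le2(1-r_0)/\kappa_0$. Requiring $f$ to vanish at $x_0$ and at the $l-1$ heaviest other points gives $\lambda_{l+1}\le r_{(l)}/\kappa_0$, by the min-max principle. Since $L(l)\lesssim L(l+1)$, the eigenvalue condition holds for small $c_1$.

\emph{(ii)} Given $t$, the tail function $\bar\nu(x)=\Prob\{|y_1|>x\}$ is at most $\frac{2k}{mx}+\frac1{x^2}$. The increasing order statistics of $m$ uniform variables satisfy $U_{(l)}\ge\delta l/m$ for all $l$ with probability $1-\delta$ \citep{Daniels}. Apply this to $\bar\nu(|y_j|)$. On that event, the $l$th largest $y_j^2$ is at most $16k^2/(\delta l)^2+2m/(\delta l)$. Since $a\le v$, we get $r_{(l)}\le Cc_2L(l)$.
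\end{proof}

The last lemma is the second-moment argument for permutation tests \citep[see][]{KBW}. We include the proof to have it in the form that we use.

\begin{lemma}\label{lem:power}
Let $\Psi$ be a bounded measurable map from $\X$ to a separable Hilbert space. Put $\eta=\norm{\int\Psi\,d(P-Q)}^2$, and let $\Lambda$ be the Hilbert--Schmidt norm of the covariance operator of $\Psi$ under $R$. If $n\ge2$, $\eta>0$ and $n\eta\ge C\Lambda$, then the permutation test with kernel $\inner{\Psi(x)}{\Psi(x')}$ has power at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Center $\Psi$ under $R$, which leaves the statistic $T$ unchanged. We have $\E T=\eta$. Since $P,Q\le2R$, the covariance operators under $P$ and $Q$ have Hilbert--Schmidt norms at most $2\Lambda$. The Hoeffding decomposition then gives $\mathrm{Var}\,T\lesssim\Lambda^2/n^2+\Lambda\eta/n$.

The statistic $T$ is the average, over all orderings of the $Y$-sample, of
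\[
\frac1{n(n-1)}\sum_{p\ne q}\inner{\Psi(X_p)-\Psi(Y_p)}{\Psi(X_q)-\Psi(Y_q)}.
\]
Under a uniform permutation of the pooled sample $(U_p)_{p=1}^{2n}$, summands with different sets $\{p,q\}$ are orthogonal, because swapping $X_p$ and $Y_p$ changes a sign. By Jensen's inequality, the permutation second moment of $T$ is at most $Cn^{-4}\sum_{p\ne q}\inner{\Psi(U_p)}{\Psi(U_q)}^2$. This has expectation at most $C\Lambda^2/n^2$. So the permutation quantile is at most $C\Lambda/n<\eta/2$ with probability at least $1-\delta/4$. By Chebyshev's inequality, $T>\eta/2$ with probability at least $1-\delta/4$.
\end{proof}

\end{document}
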